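# Limits of lifting for constraint dissolving methods with geometric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint dissolving methods move equations into the objective and keep a simple, possibly nonconvex, geometric constraint. We ask whether a degenerate problem can be brought within their reach by a lift, that is, by rewriting it in additional variables as nondegenerate equations over a product of sparsity, disjunctive, low-rank and cone reducible convex sets. For a finite union of linear subspaces we give a complete answer. A lift with neither spurious Mordukhovich-stationary points nor spurious local minimizers exists if and only if the union is a linearly embedded product of a vector space and sparsity sets. We then consider $Bx=b$, $\|x\|_0\le\kappa$, where $B\in\mathbb R^{m\times n}$ has full spark and $m+2\le\kappa<n$. Here one degenerate feasible point forces every lift, of any dimension, to have one of the two defects for a linear objective. It also forces every semialgebraic lift to have a spurious local minimizer for some smooth objective, even if the map back to the original variables is only continuous.

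**Keywords.** Geometric constraints · Constraint dissolving methods · Nondegeneracy · Lifts · Spurious local minimizers

**AMS subject classifications.** 49J52, 90C26, 90C30, 90C33

## 1 Introduction

Sparsity, complementarity and rank conditions usually come together with ordinary equations. This leads to problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad G(x)=0,\ x\in D, \tag{P}$$

where $f$ and $G$ are continuously differentiable and $D$ is closed but possibly nonconvex. A constraint dissolving method replaces (P) by

$$\min\ f(\mathcal A(x))+\tfrac\beta2\|G(x)\|^2\quad\text{s.t.}\quad x\in D, \tag{Q}$$

where $\mathcal A$ is chosen so that the two problems have the same feasible stationary points. Three lines of earlier work bear on how far this idea can be taken.

The first concerns the method itself. It was developed for $D=\mathbb R^n$ in [11] and for convex $D$ in [12]. Jia, Lerch, Streif and Schaller [4] extended it to nonconvex sets. Once $\mathcal A$ is given, their convergence theory needs only asymptotic Mordukhovich regularity (AM-regularity) [8]. Their construction of $\mathcal A$, however, needs the much stronger condition of nondegeneracy. So do the later constructions for slack variables [7] and for bounded-rank matrices [10]. The gap is substantial: a problem with affine $G$ and a sparsity or disjunctive set $D$ is always AM-regular [3, Lemma 2.8], but it is often degenerate.

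Second, convex optimization suggests closing the gap by adding variables. Every polytope is a linear image of a simplex, so it has a nondegenerate reformulation. Kaibel and Walter [5] showed that such simple extensions can require exponential size, but existence is never in question.

Third, Levin, Kileel and Boumal [6] study reformulations whose feasible set is a smooth manifold. They show that spurious local minimizers are absent exactly when the parametrization is open. They also show that spurious first-order critical points are unavoidable over points whose tangent cone is not a linear space. This obstruction does not apply to the sets of [4], which have singular points of their own.

We show that lifting does not close the gap for nonconvex problems. Our lifts may use any number of variables, nonlinear equations, and any product of the geometric sets of [4] and cone reducible convex sets. The contributions are the following.

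1. Over such products, AM-regularity and the existence of a constraint dissolving mapping force the equations to be nondegenerate, up to redundancy (Proposition 2.4). Our results therefore cover the abstract framework of [4] for equality constraints, and not just its explicit formula.
2. We determine all finite unions of subspaces that have a lift without spurious Mordukhovich-stationary points and without spurious local minimizers (Theorem 3.3). Whenever such a lift exists, a smallest one is linear and has no equations.
3. For $Bx=b$, $\|x\|_0\le\kappa$ with $B$ of full spark and $m+2\le\kappa<n$, such a lift exists only if the given system is already nondegenerate. Otherwise a linear objective exposes the failure (Theorem 4.1).
4. For the same degenerate problems, no continuous semialgebraic lift avoids spurious local minimizers (Theorem 4.2). This theorem makes no assumption on stationary points.

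The smallest instance of the last two results is the sparse zero-sum constraint $x_1+x_2+x_3+x_4=0$, $\|x\|_0\le3$.

Section 2 introduces lifts and describes their local structure. Section 3 treats unions of subspaces, and Section 4 treats sparsity-constrained problems. Section 5 concludes.

## 2 Preliminaries

We follow the notation of [9]. The limiting normal cone is $\mathcal N^{\lim}$, the polar of a cone $K$ is $K^\circ$, and $\mathcal S^p_\kappa:=\{x\in\mathbb R^p\mid\|x\|_0\le\kappa\}$.

### 2.1 Stationarity and nondegeneracy

A point $x$ of a closed set $\mathcal F$ is *M-stationary* for $f$ if $-\nabla f(x)\in\mathcal N^{\lim}_{\mathcal F}(x)$. For the constraints of (P), put

$$\mathcal F:=\{x\in D\mid G(x)=0\},\qquad \mathcal M(x):=\operatorname{Range}\nabla G(x)^T+\mathcal N_D^{\lim}(x).$$

In [4], M-stationarity is defined with $\mathcal M(x)$ in place of $\mathcal N^{\lim}_{\mathcal F}(x)$. The two notions agree in the setting of Lemma 2.3 and for the problems of Section 4.

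**Definition 2.1.** Let $z\in\mathcal F$.

(a) The point $z$ is *AM-regular* if $\limsup_{y\to z}\mathcal M(y)\subset\mathcal M(z)$.

(b) The system is *nondegenerate* at $z$ if $\nabla G(z)^T\lambda\in\operatorname{Span}\mathcal N^{\lim}_D(z)$ implies $\lambda=0$.

(c) The system is *locally nondegenerate* if, for every $z\in\mathcal F$, some subset of the equations is nondegenerate at $z$ and has the same solutions in $D$ near $z$.

Condition (b) is the constraint qualification of [4, Section 4] together with full row rank of $\nabla G(z)$.

We use only the following properties of a constraint dissolving mapping $\mathcal A$ [4, Definition 2.4]. It is continuously differentiable, and for every $z\in\mathcal F$,

$$\nabla\mathcal A(z)^T=0\ \text{ on }\operatorname{Range}\nabla G(z)^T,\qquad \nabla\mathcal A(z)^T=I\ \text{ on }\mathcal N_D^{\lim}(z). \tag{2.1}$$

### 2.2 Standard sets and their local structure

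**Definition 2.2.** A *standard set* is a finite product of Euclidean spaces and sets of the following kinds:

1. a sparsity set $\mathcal S_\kappa^p$, or its nonnegative part;
2. a disjunctive set $\{(s,t)\in[\delta_1,\delta_2]\times[\tau_1,\tau_2]\mid st=0\}$ with $\delta_1,\tau_1\le0<\delta_2,\tau_2$, where infinite bounds are allowed;
3. the rectangular, symmetric or positive semidefinite matrices of rank at most $\kappa$;
4. a closed convex set that is cone reducible [2]. This means that near each of its points it is the preimage of a pointed closed convex cone under a $C^1$ submersion vanishing at that point.

The first three kinds are those of [4]. The fourth includes all polyhedra, second-order cones and semidefinite cones, so inequalities can be added through slack variables.

Locally, standard sets are built from three kinds of nonzero *elementary cones*, each of which comes with finitely many *cells*.

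- A *coordinate cone* is given by an integer $\kappa\ge1$ and a set of *legs* among $\pm e_1,\dots,\pm e_p$ that occupies at least $\kappa$ axes. It consists of the nonnegative combinations of at most $\kappa$ legs on distinct axes. A cell consists of the positive combinations of $\kappa$ given legs on distinct axes.
- A *matrix cone* consists of the rectangular, symmetric or positive semidefinite matrices of rank at most $\kappa\ge1$, where $\kappa$ is smaller than both dimensions. Its cells are the connected components of the set of matrices of rank $\kappa$. In the symmetric case there is one cell for each inertia. In the other cases there is a single cell.
- A *pointed closed convex cone* has one cell, its relative interior.

Cells are connected manifolds, are open in the cone, and are invariant under positive scaling. Their union is dense. In a matrix cone or a convex cone, all cells have the same linear span.

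The next lemma is proved in Appendix A.

**Lemma 2.3.** *Let $D$ be a standard set, and let the system be nondegenerate at $z\in\mathcal F$. Then there are $C^1$ coordinates centered at $z$ in which $\mathcal F$ is $\{0\}\times K$, where*

$$K=\mathbb R^a\times K_1\times\dots\times K_l$$

*and the $K_j\subset E_j$ are elementary cones with the following properties.*

(a) *$\mathcal N^{\lim}_{K_j}(0)$ spans $E_j$.*

(b) *$\mathcal N^{\lim}_{K_j}(0)\setminus K_j^\circ$ is a null set in $E_j$.*

*Moreover, at all $y\in\mathcal F$ near $z$ the system is nondegenerate and $\mathcal N^{\lim}_{\mathcal F}(y)=\mathcal M(y)$.*

Let $\chi(\zeta)$ be the point with coordinates $(0,\zeta)$, for $\zeta$ in a small open ball $U$ about the origin. We call $\chi$ a *chart* at $z$. We regard $\mathbb R^a$ and the factors $K_j$ as subsets of $K$.

A *cell of $K$* is the product of $\mathbb R^a$ with one cell from each factor. Its intersection with $U$ is connected, because any path in it can be scaled into $U$.

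Put $\nu(y):=\dim\operatorname{Span}\mathcal N^{\lim}_{\mathcal F}(y)$. Normals to a cone at a point are orthogonal to that point. Together with Lemma 2.3(a), this gives

$$\nu(\chi(\zeta))<\nu(z)\qquad\text{for all }\zeta\in(K\cap U)\setminus\mathbb R^a. \tag{2.2}$$

**Proposition 2.4.** *Let $D$ be a standard set. If every feasible point is AM-regular and a constraint dissolving mapping exists, then the system is locally nondegenerate.*

*Proof.* Put $R(y):=\operatorname{Range}\nabla G(y)^T$ and fix $z\in\mathcal F$. By (2.1), $R(z)\cap\operatorname{Span}\mathcal N_D^{\lim}(z)=\{0\}$.

Suppose that feasible points $z^k$ tend to $z$ and that the subspaces $R(z^k)$ tend to $R$. AM-regularity gives $R\subset R(z)+\mathcal N_D^{\lim}(z)$. By continuity, $\nabla\mathcal A(z)^T$ vanishes on $R$, so (2.1) yields $R\subset R(z)$. Hence the rank of $\nabla G$ is locally constant on $\mathcal F$.

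Keep components of $G$ whose gradients form a basis of $R(z)$, and let $\mathcal F_1\supset\mathcal F$ be the solution set of this subsystem in $D$. The subsystem is nondegenerate near $z$, and $\mathcal M(y)=\mathcal N^{\lim}_{\mathcal F_1}(y)$ for $y\in\mathcal F$ near $z$. It remains to show that the boundary $Z$ of $\mathcal F$ in $\mathcal F_1$ has no point in this neighborhood.

Suppose it has. Choose such a point with the smallest value of $\nu$, computed for $\mathcal F_1$, and take a chart of $\mathcal F_1$ there. By (2.2), $Z$ lies in $\mathbb R^a$ in this chart. For $g:=\frac12\|G\circ\chi\|^2$, AM-regularity gives

$$\limsup_{\zeta\to0}\big(\mathbb R\nabla g(\zeta)+\mathcal N_K^{\lim}(\zeta)\big)\subset\mathcal N_K^{\lim}(0). \tag{2.3}$$

If $l=0$, then (2.3) forces $\nabla g=0$ near the origin. Thus $g=0$ there, contrary to $0\in Z$.

If $l\ge1$, the cells avoid $Z$, so on each cell $g$ is either positive or identically zero. Since $0\in Z$, it is positive on some cell. Pick $\zeta^0$ in that cell and any $v\perp\mathbb R^a$ with $\langle v,\zeta^0\rangle>0$. Let $\zeta^k$ maximize

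$$\langle v,\zeta\rangle-\|\zeta\|^2-kg(\zeta)$$

over the closure of $\{\zeta\in K\mid g(\zeta)>0\}$ within a fixed small closed ball.

The maximum is positive, since $g(t\zeta^0)=O(t^2)$. Hence $\zeta^k\notin\mathbb R^a$, and so $g(\zeta^k)>0$. Every cluster point $\zeta$ lies in $Z\subset\mathbb R^a$ and satisfies $\langle v,\zeta\rangle\ge\|\zeta\|^2$. Therefore $\zeta^k\to0$. For large $k$, the point $\zeta^k$ is thus a local maximizer on $K$, and

$$v-2\zeta^k\in k\nabla g(\zeta^k)+\mathcal N^{\lim}_K(\zeta^k).$$

By (2.3), $v\in\mathcal N_K^{\lim}(0)$. These vectors $v$ fill an open half-space of $E_1\times\dots\times E_l$ that misses $K^\circ$. This contradicts Lemma 2.3(b). ∎

### 2.3 Lifts

**Definition 2.5.** A *lift* of a closed set $\mathcal F\subset\mathbb R^n$ in $N$ variables consists of a standard set $\widehat D\subset\mathbb R^N$ and $C^1$ mappings $\widehat G$ and $\varphi$ on $\mathbb R^N$ such that

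- the system $\widehat G(z)=0$, $z\in\widehat D$ is locally nondegenerate, and
- $\varphi$ maps its feasible set $\widehat{\mathcal F}$ onto $\mathcal F$.

An M-stationary point $z$ of $f\circ\varphi$ on $\widehat{\mathcal F}$ is *spurious* if $\varphi(z)$ is not M-stationary for $f$ on $\mathcal F$. Spurious local minimizers are defined in the same way. The lift is *faithful* if no $f\in C^\infty(\mathbb R^n)$ has a spurious point of either kind.

Passing to (Q) does not remove these points. By [4, Theorem 2.11], a spurious point of either kind is M-stationary for the dissolved lifted problem, for every $\beta>0$.

The following observation is taken from [6]. We include its proof because our feasible sets are not manifolds.

**Lemma 2.6.** *Let $\varphi:\widehat{\mathcal F}\to\mathcal F$ be a continuous map between closed sets. If no smooth $f$ has a spurious local minimizer, then $\varphi$ is open.*

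*Proof.* Let $O$ be a compact neighborhood of $z$ in $\widehat{\mathcal F}$, and choose a smooth $f\le0$ that vanishes exactly on $\varphi(O)$. Then $z$ is a local minimizer of $f\circ\varphi$, so $\varphi(z)$ is a local minimizer of $f$ on $\mathcal F$. Hence $\varphi(O)$ is a neighborhood of $\varphi(z)$ in $\mathcal F$. ∎

## 3 Lifts of unions of subspaces

Let $\mathcal V$ be a finite family of subspaces, none of which contains another. Their union has the limiting normal cone

$$\mathcal N^{\lim}(x)=\bigcup_{V\in\mathcal V,\ x\in V}V^\perp. \tag{3.1}$$

We repeatedly use that a subspace contained in a finite union of subspaces lies in one of them.

Suppose that $\mathcal F$ coincides near $\bar x$ with $\bar x+\bigcup_{V\in\mathcal V}V$. Given a lift and a chart $\chi$ at a point $z$ with $\varphi(z)=\bar x$, we write

$$\psi:=\varphi\circ\chi-\bar x,\qquad L:=\nabla\psi(0).$$

The first lemma shows that a cell cannot cross from one subspace to another.

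**Lemma 3.1.** *Suppose that no linear objective has a spurious M-stationary point or a spurious local minimizer. Then, for $U$ small enough, each cell $\Sigma$ of $K$ determines a subspace $V_\Sigma\in\mathcal V$ with the following properties.*

(a) *The set $\psi(\Sigma\cap U)$ lies in $V_\Sigma$ and meets no other member of $\mathcal V$.*

(b) *$L(\operatorname{Span}\Sigma)=V_\Sigma$.*

(c) *If a linear functional $h$ on $V_\Sigma$ is positive on $\psi(\Sigma\cap U)$, then $h\circ L$ is nonnegative on $\overline\Sigma$ and not identically zero there.*

*Proof.* For $\zeta\in\Sigma\cap U$, let $R(\zeta)$ be the image under $\nabla\psi(\zeta)$ of the tangent space of $\Sigma$. It lies in the tangent cone of the union at $\psi(\zeta)$, and hence in some $V\ni\psi(\zeta)$.

Every $\ell\perp R(\zeta)$ makes $\zeta$ stationary for $\langle\ell,\psi\rangle$. By (3.1), $R(\zeta)$ therefore contains a member of $\mathcal V$. Thus $R(\zeta)=V$. By continuity of $\nabla\psi$, this subspace is locally constant, and so it is constant on $\Sigma\cap U$. Call it $V_\Sigma$.

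Suppose that $\psi(\zeta)$ also lies in $V'\ne V_\Sigma$. Choose $\ell$ orthogonal to $V_\Sigma$ but not to $V'$. Then $\zeta$ is a spurious local minimizer for $\langle\ell,\cdot\rangle$. This proves (a).

For $\zeta\in\Sigma$ we have $L\zeta=\lim_{t\downarrow0}\psi(t\zeta)/t\in V_\Sigma$. If $\ell\perp L(\operatorname{Span}\Sigma)$, then $\pm L^T\ell$ is normal to $K$ at every point of $\Sigma$, so it belongs to $\mathcal N^{\lim}_K(0)$. By (3.1), $L(\operatorname{Span}\Sigma)$ contains a member of $\mathcal V$, which proves (b). Part (c) follows from the same limit and (b). ∎

The second lemma exploits the product structure of $K$.

**Lemma 3.2.** *Let a linear functional $\lambda$ take both signs on $K$, but not on any closed cell. Then $\lambda$ vanishes on $\mathbb R^a$ and on all factors but one. If this factor is a coordinate cone with $\kappa\ge2$, then $\lambda$ vanishes on all of its axes but one.*

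*Proof.* Every closed cell contains $\mathbb R^a$, so $\lambda$ vanishes there. Since $K$ is the sum of $\mathbb R^a$ and its factors, there are points $u,u'$, each in one factor, with $\lambda(u)>0>\lambda(u')$.

Any two points from different factors lie in a common closed cell. Hence $u$ and $u'$ belong to the same factor. A point of another factor shares a closed cell with each of them, so $\lambda$ vanishes at that point.

If $\kappa\ge2$, any two legs on different axes lie in a common closed cell, and the same argument applies to the axes. ∎

We say that $\lambda$ *lives* on the factor, or on the axis, singled out by Lemma 3.2. We can now classify the unions of subspaces that have faithful lifts.

**Theorem 3.3.** *Let $\mathcal F$ be a finite union of linear subspaces, and let $N\in\mathbb N$. The following are equivalent.*

(i) *$\mathcal F$ has a faithful lift in at most $N$ variables.*

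(ii) *There is a product*

$$\mathbb R^a\times\mathcal S^{p_1}_{\kappa_1}\times\dots\times\mathcal S^{p_l}_{\kappa_l},\qquad 1\le\kappa_j<p_j,\qquad a+p_1+\dots+p_l\le N,$$

*and a linear map $\Lambda$ that maps this product bijectively onto $\mathcal F$.*

*Proof.* (ii)⇒(i). Use the product as $\widehat D$, with $\varphi=\Lambda$ and no equations. A linear map that is injective on a closed cone is proper on it, so $\Lambda$ is a homeomorphism onto $\mathcal F$. It maps the maximal subspaces of the product onto those of $\mathcal F$. By (3.1), the lift is faithful.

(i)⇒(ii). Let $\mathcal V$ be the family of maximal subspaces of $\mathcal F$, and let $W$ be their intersection. Then $\mathcal F+W=\mathcal F$. Among the points $z\in\widehat{\mathcal F}$ with $\varphi(z)\in W$, choose one that minimizes $\nu$, and take a chart there. By (2.2),

$$\psi(\zeta)\notin W\qquad\text{for all }\zeta\in(K\cap U)\setminus\mathbb R^a. \tag{3.2}$$

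*Step 1: all factors are coordinate cones.* For $\zeta\in K\cap U$ we claim that

$$\{V\in\mathcal V\mid\psi(\zeta)\in V\}=\{V_\Sigma\mid\zeta\in\overline\Sigma\}. \tag{3.3}$$

The inclusion $\supset$ follows from continuity. Conversely, let $\psi(\zeta)\in V$. Points of $V$ that lie in no other member of $\mathcal V$ accumulate at $\psi(\zeta)$. Since $\psi$ is open by Lemma 2.6, they are images of points close to $\zeta$. These points lie in closed cells containing $\zeta$, and the subspace of such a cell must be $V$.

Suppose that $V_\Sigma$ does not depend on the $j$th component of $\Sigma$. By (3.3), small nonzero points of $K_j$ are then mapped into $W$, contrary to (3.2). Hence

$$V_\Sigma\text{ depends on each component of }\Sigma. \tag{3.4}$$

By Lemma 3.1(b), this excludes factors whose cells all have the same span. So each $K_j$ is a coordinate cone, say with parameter $\kappa_j$.

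We identify cells with their sets of legs, and put $a_\rho:=L\rho$ and $W_0:=L(\mathbb R^a)$. Then

$$V_\Sigma=W_0+\operatorname{Span}\{a_\rho\mid\rho\in\Sigma\}.$$

*Step 2: exchanging one leg.* For $V\in\mathcal V$, let $\mathcal L_V$ be the set of legs $\rho$ with $a_\rho\in V$. The cells with $V_\Sigma=V$ are exactly those contained in $\mathcal L_V$. They are therefore the cells of a product $K_V$ of $\mathbb R^a$ and coordinate cones.

Let $V_\Sigma=V$. Suppose that replacing a leg $\rho\in\Sigma$ by $\rho'$ gives a cell with a different subspace $V'$. The space

$$H:=W_0+\operatorname{Span}\{a_\sigma\mid\sigma\in\Sigma\setminus\{\rho\}\}$$

has codimension at most one in both $V$ and $V'$. Neither of these contains the other, so $H=V\cap V'$ is a hyperplane in each. Let $h_\rho$ be the functional on $V$ with kernel $H$ and $h_\rho(a_\rho)=1$.

By Lemma 3.1(a) and (c), $h_\rho\circ L$ does not change sign on any closed cell of $K_V$. By openness, $\psi$ attains points of $V$ on both sides of $H$ that lie in no other member of $\mathcal V$. Thus $h_\rho\circ L$ takes both signs on $K_V$. Lemma 3.2 now shows that

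$$h_\rho\circ L\ \text{ lives on the factor of }\rho\text{ in }K_V,\ \text{ and on the axis of }\rho\text{ if that factor has }\kappa_j\ge2. \tag{3.5}$$

*Step 3: every leg can be exchanged in this way.* Call a factor *flat at $V$* if all its legs belong to $\mathcal L_V$.

In the situation of Step 2, the factor of $\rho$ is not flat at $V$. If another factor is flat at $V$, then (3.5) shows that $L$ maps its legs into $H\subset V'$. So it is flat at $V'$ as well.

Any two cells are joined by a sequence of single exchanges. A factor that is flat at one subspace is thus flat at all of them. Exchanges in this factor then never change $V_\Sigma$, contrary to (3.4). Hence no factor is flat at any $V$.

Given $\Sigma$ and $\rho\in\Sigma$, the factor of $\rho$ therefore has a leg $\rho'$ with $a_{\rho'}\notin V_\Sigma$. This leg is not on an axis used by $\Sigma$, so it can replace $\rho$. Thus $h_\rho$ is defined for every $\rho\in\Sigma$.

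It follows that $(a_\rho)_{\rho\in\Sigma}$ is a basis of $V_\Sigma/W_0$ with dual basis $(h_\rho)_{\rho\in\Sigma}$. Intersecting the kernels of the $h_\rho$ with $\rho\notin\tau$ gives, for every $\tau\subset\Sigma$,

$$V_\tau:=\bigcap_{\Sigma'\supset\tau}V_{\Sigma'}=W_0+\operatorname{Span}\{a_\rho\mid\rho\in\tau\}. \tag{3.6}$$

Taking $\tau=\emptyset$ gives $W_0=W$. In particular, no $a_\rho$ lies in $W$. Now (3.5) yields two facts about $V=V_\Sigma$.

- **(A)** If $\sigma\in\mathcal L_V$, then $a_\sigma$ is parallel modulo $W$ to $a_\rho$ for some $\rho\in\Sigma$ in the same factor.
- **(B)** For each $\rho\in\Sigma$, some leg $\sigma$ of the same factor has $a_\sigma$ equal to a negative multiple of $a_\rho$ modulo $W$. If $\kappa_j\ge2$, then $\sigma=-\rho$.

*Step 4: the linear model.* Let $A_j$ have one column $a_\rho$ for each line modulo $W$ that arises from a leg of $K_j$, and let $p_j$ be the number of columns. When $\kappa_j\ge2$, these lines correspond bijectively to the occupied axes. Since no factor is flat, $p_j>\kappa_j$. Each axis contributes at most one line, so

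$$\dim W+\sum_jp_j\le a+\sum_j\dim E_j\le N.$$

The map $\Lambda(w,\xi):=w+\sum_jA_j\xi_j$ sends $W\times\prod_j\mathcal S^{p_j}_{\kappa_j}$ onto $\bigcup_\Sigma V_\Sigma=\mathcal F$. It remains to prove injectivity.

Let $x=\Lambda(w,\xi)$. By (B), we can write $x=L\zeta$, where $\zeta$ lies in the relatively open face of $K$ spanned by $\mathbb R^a$ and a set $\tau$ of legs, one for each nonzero entry of $\xi$. Near the origin, $\psi$ maps this face into $V_\tau$, and $L$ maps its span onto $V_\tau$.

Let $\Pi$ be the orthogonal projection onto $V_\tau$. The implicit function theorem gives points $\zeta(t)=t\zeta+o(t)$ in the span of the face with $\Pi\psi(\zeta(t))=tx$. For small $t>0$ they lie in the face itself, so $\psi(\zeta(t))=tx$. By (3.3), $V_\tau$ is therefore the intersection of all members of $\mathcal V$ that contain $x$.

A second representation $x=\Lambda(w',\xi')$, with set of legs $\tau'$, thus has $V_{\tau'}=V_\tau$. Choose a cell $\Sigma\supset\tau$. By (A), both $\xi$ and $\xi'$ use only columns belonging to $\Sigma$. These columns are independent modulo $W$, so $(w',\xi')=(w,\xi)$. ∎

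In particular, structured sparsity models gain nothing from lifting.

**Corollary 3.4.** *A union of coordinate subspaces has a faithful lift if and only if, after a permutation of the coordinates, it equals $\{0\}\times\mathbb R^a\times\prod_j\mathcal S^{p_j}_{\kappa_j}$. For a graph with edge set $\mathcal E$, the set $\{x\mid x_ix_k=0\text{ for all }ik\in\mathcal E\}$ has a faithful lift if and only if the graph is a disjoint union of cliques.*

*Proof.* The bijection $\Lambda$ of Theorem 3.3 preserves intersections of maximal subspaces. The space $W=\Lambda(\mathbb R^a)$ is such an intersection. So is $W+\mathbb R\Lambda e_i$, for each unit vector $e_i$ of a sparsity factor. These are therefore distinct coordinate subspaces, which gives the product form. The converse is immediate.

If no coordinate vanishes identically, the minimal forbidden supports of the product are the $(\kappa_j+1)$-element subsets of its blocks. They are all pairs exactly when every $\kappa_j$ equals one. ∎

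## 4 Sparsity-constrained problems

Let $m\ge1$, and let $B\in\mathbb R^{m\times n}$ have *full spark*, meaning that any $m$ of its columns are independent. For $m<\kappa<n$ consider

$$\mathcal F:=\{x\in\mathbb R^n\mid Bx=b,\ \|x\|_0\le\kappa\}. \tag{4.1}$$

A nonzero vector in $\ker B$ has at least $m+1$ nonzero entries. Each index set $C$ with $|C|=m+1$ is the support of such a vector $w_C$.

For $|S|=\kappa$, let $V_S$ be the space of kernel vectors supported in $S$. It has dimension $\kappa-m$, and no coordinate in $S$ vanishes identically on it. Near a feasible point $x$, the set $\mathcal F$ coincides with $x+\bigcup_{S\supset\operatorname{supp}x}V_S$. By (3.1),

$$\mathcal N^{\lim}_{\mathcal F}(x)=\bigcup_{S\supset\operatorname{supp}x}V_S^\perp=\mathcal M(x).$$

Every feasible point is AM-regular [3, Lemma 2.8]. The span of the normal cone to $\mathcal S^n_\kappa$ at $x$ consists of the vectors vanishing on $\operatorname{supp}x$. Hence the system is nondegenerate at $x$ exactly when $\|x\|_0\ge m$.

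For $\kappa=m+1$ and $b=0$, the set $\mathcal F$ is a union of $\binom n{m+1}$ lines. By Theorem 3.3, a faithful lift exists, and the smallest one has exactly $\binom n{m+1}$ variables. For larger $\kappa$, no number of variables suffices.

### 4.1 Smooth lifts

**Theorem 4.1.** *Let $B$ have full spark, and let $m+2\le\kappa<n$. If every point of (4.1) has at least $m$ nonzero entries, then the given system is itself a faithful lift. Otherwise, every lift of (4.1) has a spurious M-stationary point or a spurious local minimizer for some linear objective.*

*Proof.* The first statement is clear. Let $\bar x\in\mathcal F$ have support $S_0$ with $|S_0|<m$, and suppose that a lift has no spurious point for any linear objective. Take a chart at a point over $\bar x$. Lemma 3.1 assigns to each cell $\Sigma$ a set $S(\Sigma)\supset S_0$ with $V_\Sigma=V_{S(\Sigma)}$.

Fix $i\notin S_0$ and put $\lambda_i:=e_i^TL$. If $i\notin S(\Sigma)$, then $\psi_i$ and $\lambda_i$ vanish on $\Sigma$. If $i\in S(\Sigma)$, then $\psi_i$ has no zero on $\Sigma\cap U$, because the image of a zero would also lie in a second subspace $V_{S'}$. By Lemma 3.1(c), $\lambda_i$ does not change sign on any closed cell.

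The point $\bar x$ is not a local minimizer of $x_i$ or of $-x_i$ on $\mathcal F$. Hence $\psi_i$ takes both signs on cells near the origin. By Lemma 3.1(c), $\lambda_i$ takes both signs on $K$. Thus Lemma 3.2 applies to every $\lambda_i$ with $i\notin S_0$.

Fix a cell $\Sigma$ and put $S:=S(\Sigma)$. For distinct $i,i'\in S\setminus S_0$, choose $C$ with

$$S_0\cup\{i,i'\}\subset C\subset S,\qquad |C|=m+1.$$

This is possible because $|S_0|<m$. Write $w_C=L\zeta$ with $\zeta\in\operatorname{Span}\Sigma$. Let $\zeta'$ be the component of $\zeta$ in the factor on which $\lambda_i$ lives. If that factor is a coordinate cone with $\kappa_j\ge2$, keep only the component on the axis on which $\lambda_i$ lives.

The vector $L\zeta'$ belongs to $\ker B$. Each of its entries outside $S_0$ is either zero or the corresponding entry of $w_C$, and its $i$th entry is nonzero. Its support is thus contained in $C$, and full spark forces it to equal $C$. Consequently $\lambda_{i'}$ lives on the same factor as $\lambda_i$, and on the same axis where applicable.

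All $\lambda_i$ with $i\in S\setminus S_0$ therefore live on one factor $K_j$. The corresponding coordinates are injective on $V_S$. There are two cases.

If $K_j$ is a coordinate cone, these functionals are proportional on $\operatorname{Span}\Sigma$. Indeed, either $\kappa_j=1$ or they live on one axis. This gives $\dim V_S\le1$, contrary to $\kappa-m\ge2$.

Otherwise, all cells of $K_j$ have the same span, and $L$ maps this span onto $V_S$. By Lemma 3.1(b), every cell of $K$ then has the subspace $V_S$. Hence $\lambda_k$ vanishes on $K$ for $k\notin S$, although it takes both signs. ∎

### 4.2 Nonsmooth lifts

One might hope to avoid spurious local minimizers by tolerating spurious stationary points, or by using a nonsmooth map $\varphi$. For semialgebraic data, neither helps.

**Theorem 4.2.** *Let $B$ have full spark, let $m+2\le\kappa<n$, and let (4.1) contain a point $\bar x$ with $\|\bar x\|_0<m$. Let $\widehat{\mathcal F}$ be a semialgebraic set defined by a locally nondegenerate system over a standard set. Then no continuous semialgebraic surjection $\varphi:\widehat{\mathcal F}\to\mathcal F$ is open. In particular, every such map has a spurious local minimizer for some smooth objective.*

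*Proof.* The last statement follows from Lemma 2.6. Suppose that $\varphi$ is open, and put $S_0:=\operatorname{supp}\bar x$.

Call a point of $\mathcal F$ *full* if it has $\kappa$ nonzero entries. Full points are dense in $\mathcal F$, and the sign vector is locally constant on them. Every neighborhood of a point that is not full contains full points with at least four different sign vectors, since there are at least two choices of $S$ and two signs for each.

Choose a point over $\bar x$ that minimizes $\nu$, and take a chart there. In this proof we write $\psi:=\varphi\circ\chi$ and restrict all sets to $U$.

*Step 1: cells are mapped to full points.* The set $Z$ of points of $\widehat{\mathcal F}$ whose image is not full is closed and semialgebraic. It has no interior, because $\varphi$ is open.

Suppose that $Z$ meets $\chi(\Sigma)$ for a cell $\Sigma$. Stratify $Z$ into smooth manifolds [1, Section 9.1], and choose a stratum of largest dimension that meets $\chi(\Sigma)$. Near a point $z'$ of this intersection, $Z$ is a submanifold of $\chi(\Sigma)$ of positive codimension.

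Thus $z'$ has a neighborhood $O$ such that $O\setminus Z$ has at most two components. The full points of $\varphi(O)$ then have at most two sign vectors, which contradicts openness. Hence $\psi$ maps each cell to full points with a constant sign vector.

*Step 2: the adjacent cells determine the signs.* Let $\mathcal C(\zeta)$ be the set of cells whose closure contains $\zeta$.

For $x\in\mathcal F$, we have $x_i>0$ if and only if $y_i>0$ for all full points $y$ near $x$. Indeed, if $x_i=0$, then either $x$ is full and $y_i=0$, or both signs occur. By openness, it follows that $\psi_i(\zeta)>0$ if and only if $\psi_i>0$ on all cells in $\mathcal C(\zeta)$. The same holds for negative entries. Therefore:

$$\text{if }\mathcal C(\zeta)\subset\mathcal C(\zeta'),\text{ then }\operatorname{sgn}\psi(\zeta')\text{ arises from }\operatorname{sgn}\psi(\zeta)\text{ by setting entries to zero.} \tag{4.2}$$

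By full spark, a feasible point whose support contains $S_0$ and has at most $m$ elements equals $\bar x$. So (4.2) gives $\psi=\bar x$ on $\mathbb R^a$. By (2.2), $\psi(\zeta)\ne\bar x$ for $\zeta\notin\mathbb R^a$.

A factor with a single cell would contain nonzero points $\zeta$ with $\mathcal C(\zeta)=\mathcal C(0)$, and these would be mapped to $\bar x$. Hence every factor is a coordinate cone or a symmetric matrix cone.

Define the *atoms* of a coordinate cone to be the open rays along its legs. The atoms of a symmetric matrix cone are the two sets $\{yy^T\mid y\neq0\}$ and $\{-yy^T\mid y\neq0\}$. The set $\mathcal C$ is constant on each atom, so each atom has a sign vector under $\psi$. This sign vector has a nonzero entry outside $S_0$. Moreover, for each $\zeta\notin\mathbb R^a$ there is an atom $\rho$ with $\mathcal C(\zeta)\subset\mathcal C(\rho)$.

*Step 3: conflicts between atoms.* Let $C\supset S_0$ with $|C|=m+1$. For small $t>0$, the points $\bar x\pm tw_C$ lie in the image of $\psi$. By (4.2) and full spark, there are atoms $\rho_C^\pm$ with the same sign vectors as these two points.

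Say that two atoms *conflict* if their sign vectors have opposite nonzero entries in some position. Conflicting atoms do not lie in a common closed cell, so they belong to the same factor.

If $C\ne C'$ share an index outside $S_0$, then $\rho_C^+$ conflicts with $\rho_C^-$ and with one of $\rho_{C'}^\pm$. Since $|C\setminus S_0|\ge2$, any two of the sets $C$ are joined by a chain of such pairs. Hence all atoms $\rho_C^\pm$ belong to one factor $K_j$.

This factor has at least four atoms, so it is a coordinate cone. One of its legs conflicts with two others. If $\kappa_j\ge2$, a leg can conflict only with its opposite, so $\kappa_j=1$.

An atom of another factor would have a nonzero entry at some $i\notin S_0$. It would then conflict with $\rho_C^+$ or $\rho_C^-$ for any $C\ni i$, which is impossible. Thus $K=\mathbb R^a\times K_j$, and $\rho_C^+$ lies in a cell. Its image has only $m+1<\kappa$ nonzero entries, contrary to Step 1. ∎

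### 4.3 Examples

Consider $\mathcal F=\{x\in\mathbb R^4\mid x_1+x_2+x_3+x_4=0,\ \|x\|_0\le3\}$, a union of four planes. It is the image of the switching constraints $s_1t_1=s_2t_2=0$ under

$$\varphi(s,t):=s_1(e_1-e_2)+t_1(e_3-e_4)+s_2(e_1-e_3)+t_2(e_2-e_4).$$

Each of the four coordinate planes of the lift is mapped onto one plane of $\mathcal F$. So the lift has no spurious M-stationary points, and it is open at the origin.

However, $s=(-1,1)$, $t=0$ is a local minimizer of $\varphi_4$. Its image $e_2-e_3$ is not a local minimizer of $x_4$, because $e_2-e_4$ is a feasible descent direction. Thus the second alternative in Theorem 4.1 cannot be omitted, and the defect need not occur at the degenerate point itself.

The same set yields an example with complementarity constraints. Write $x=x^+-x^-$ with $0\le x^+\perp x^-\ge0$, and put $u:=x^++x^-$. Impose $\sum_ix_i=0$ and

$$0\le s\perp s-u_1+u_2\ge0,\qquad 0\le s'\perp s'-u_3+u_4\ge0,\qquad 0\le u_1-s\perp u_3-s'\ge0.$$

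The first two conditions give $u_1-s=\min(u_1,u_2)$ and $u_3-s'=\min(u_3,u_4)$. All auxiliary variables are continuous piecewise linear functions of $x$, so the feasible set is semialgebraically homeomorphic to $\mathcal F$. By Theorem 4.2, every continuous semialgebraic reformulation of this system that satisfies MPCC-LICQ has a spurious local minimizer for some smooth objective.

## 5 Conclusions

Over standard sets, constraint dissolving with AM-regular equations requires local nondegeneracy, and additional variables cannot in general supply it without creating spurious solutions. Among finite unions of subspaces, only linearly embedded products of a vector space and sparsity sets have faithful lifts. For sparse problems with equations of full spark and $m+2\le\kappa<n$, nondegeneracy of the given system is both necessary and sufficient.

These results concern reformulations over standard sets. They do not restrict methods that project onto the whole feasible set, or the convergence of augmented Lagrangian methods under AM-regularity [3]. We have not classified the liftable feasible sets that involve sign constraints or rank constraints.

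## Appendix A. Analysis of the standard sets

*Proof of Lemma 2.3.* We first show that, near any of its points, each factor of $D$ has the form $\mathbb R^{a'}\times\{0\}\times K'$ in suitable coordinates. Here $K'$ is an elementary cone or is absent.

**Sparsity sets.** At a point with $s$ nonzero entries, these entries are free. The remaining entries form a sparsity set, or its nonnegative part, with bound $\kappa-s$. This is a coordinate cone, an orthant, a Euclidean space or $\{0\}$.

**Disjunctive sets.** At the origin, the set is locally a coordinate cone with $\kappa=1$ that occupies both axes. At any other point it is locally a line or a half-line.

**Low-rank sets.** Let the given matrix have rank $s$. After a linear change of variables, nearby matrices have the block form $(X_{ik})_{i,k=1,2}$ with an invertible $s\times s$ block $X_{11}$. Replace $X_{22}$ by the Schur complement $X_{22}-X_{21}X_{11}^{-1}X_{12}$. The other blocks are then free, subject to symmetry where required. The Schur complement ranges over matrices of the same kind with rank at most $\kappa-s$. This is a matrix cone, a semidefinite cone, a Euclidean space or $\{0\}$.

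**Convex sets.** Complete the submersion in Definition 2.2 to a coordinate system.

We next verify (a) and (b). For a pointed convex cone, the limiting normal cone at the origin is the polar cone. It has interior points, so both properties hold.

In the coordinate cones above, each axis is avoided by some cell, so each $e_i$ is a limiting normal at the origin. In a matrix cone, each rank-one matrix of the ambient space is normal to the cone at some matrix of rank $\kappa$. This proves (a).

A limiting normal at the origin that does not lie in the polar cone is a limit of regular normals at nonzero points. In a coordinate cone, such normals have a zero entry. In a matrix cone, a regular normal $Y$ at $X\ne0$ satisfies $X^TY=0$ and $YX^T=0$, so it is rank deficient. Both conditions describe closed null sets, which proves (b).

Combining the factors gives coordinates in which

$$D=\mathbb R^{a''}\times\{0\}\times K_1\times\dots\times K_l.$$

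By (a), $\operatorname{Span}\mathcal N_D^{\lim}(z)$ is the annihilator of $\mathbb R^{a''}$. Nondegeneracy therefore says that the derivative of $G$ along $\mathbb R^{a''}$ is onto. By the inverse function theorem, the components of $G$ can replace equally many of these free coordinates, and this does not change the description of $D$.

In the new coordinates, $\mathcal F=\{0\}\times K$. The last assertion of the lemma follows from the rules for normal cones under changes of coordinates and products [9, Exercise 6.7 and Proposition 6.41]. ∎
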